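# Phase Transitions in Two-View Learning under Arbitrary Missingness at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial Least Squares (PLS) estimates a pair of directions shared by two views. Its recovery threshold is known when response entries are missing completely at random (MCAR). We study the same spiked model under every mechanism that is missing at random (MAR), so the mask may depend on the design and on all retained responses. From the design and the realized mask we compute an effective retention $\rho_{\rm eff}$. Above $\theta_{\rm crit}=(\alpha_x\alpha_y)^{-1/4}\rho_{\rm eff}^{-1/2}$, a polynomial-time spectral method achieves nontrivial overlap with both directions without knowing the mechanism. It follows that, at a given retention rate, MCAR has the highest threshold of all MAR mechanisms. If all samples and features are retained at the same rate, the threshold equals the MCAR threshold, and the MCAR recovery curves bound every estimator. For mechanisms that read entries one at a time, $\theta_{\rm crit}$ is exact without any balance condition. The results hold for every whitened design.

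## 1. Introduction

Many data sets record two views $(X,Y)$ of the same samples, and a basic task is to find one direction in each view along which they co-vary. Spectral PLS (PLS-SVD) uses the leading singular vectors of $X^\top Y$. In high dimensions it succeeds only above a critical signal strength (Baik et al., 2005; Benaych-Georges & Nadakuditi, 2012).

Gjølbye et al. (2026a) asked how missing entries move this threshold. For a whitened design and responses retained independently with probability $\rho$, they obtained the value $(\alpha_x\alpha_y)^{-1/4}\rho^{-1/2}$, where $\alpha_x,\alpha_y$ are the aspect ratios. In an appendix they simulate four data-dependent masks, see little change in the threshold, and suggest that the retention rate matters more than the mechanism.

There is reason to doubt this in general. A MAR mechanism may estimate the signal from the entries it has kept and then withhold the most informative ones. Its mask can also carry order $N^2$ bits about the noise, so the retained noise need not be independent given the mask. We therefore ask: *can a MAR mechanism hide a shared component that would be visible under MCAR at the same retention rate?*

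It cannot. The reason is that MAR data can be completed with fresh noise to an exactly Gaussian matrix, and this determines their bulk spectrum. Integration by parts in the posterior then turns the bulk spectrum into equations for the recoverable part of the signal. Our main result is Theorem 3.2, and our contributions are:

- **Recovery under every MAR mechanism.** A spectral method succeeds above a threshold computed from the realized mask. This threshold is never above the MCAR threshold.
- **Universal bounds on the recovery curves.** The MCAR overlap formulas bound every estimator under every MAR mechanism with the same sample and feature retention.
- **An exact transition.** The threshold is sharp for all balanced MAR mechanisms and for all sequential ones, including every fixed mask.

We mask the response and keep the design complete.

## 2. Related Work

**PLS and PCA with missing data.** Ipsen & Hansen (2019) derived the MCAR transition for PCA. A revision of the PLS analysis (Gjølbye et al., 2026b) proves the closed-form curves for a complete incoherent design and shows that masking the design changes them. These masks are independent of the data.

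**Missingness mechanisms and adaptive sampling.** MAR is due to Rubin (1976). It includes all rules that read entries sequentially, and is strictly larger than that class (Robins & Gill, 1997). Arias-Castro et al. (2013) and Simchowitz et al. (2018) prove lower bounds for adaptive linear and matrix-vector queries. There the sampler cooperates with the statistician, whereas our recovery result allows it to be hostile.

**Spiked matrices with a variance profile.** Miolane (2017) gave the Bayes-optimal overlaps for complete data. A fixed mask is a variance profile. For block profiles, thresholds and spectral methods are known (Behne & Reeves, 2022; Pak et al., 2023; Mergny et al., 2024; Guionnet et al., 2025). For general fixed profiles in the Wigner model, De & Kunisky (2025) prove detection lower bounds and leave the matching spectral analysis open. Our theorem needs neither block structure nor independence between mask and noise.

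**Tools.** Our estimator uses Bethe Hessians (Saade et al., 2015; Pak et al., 2023). The picture of a condensate on a zero mode comes from the spherical spin glass (Kosterlitz et al., 1976). We use free models of Gaussian matrices (Shlyakhtenko, 1996; Speicher, 1998; Bandeira et al., 2023), the inequality behind Lehner's (1999) formula, Maurey's empirical method (Pisier, 1981), and the variational approach to eigenvalue bounds (Oliveira, 2016).

## 3. Analysis of PLS under MAR

### 3.1. Problem Setup

Let $X\in\mathbb R^{N\times D_x}$ be deterministic with $X^\top X=NI$, and put $\Pi=XX^\top/N$. The complete response is
$$Y=\theta(Xu_0)v_0^\top+Z.\tag{1}$$
Here $Z$ has i.i.d. $\mathcal N(0,1)$ entries, $u_0$ and $v_0$ are independent uniform unit vectors, and $\theta>0$ is fixed and known. The ratios $\alpha_x=N/D_x$ and $\alpha_y=N/D_y$ converge to positive finite limits.

We identify a mask $S\in\{0,1\}^{N\times D_y}$ with its set of retained entries. A mechanism is **MAR** if
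$$\mathbb P(S=s\mid Y,u_0,v_0)=g_s(Y_s),\qquad \sum_s g_s(y_s)=1\ \text{ for all }y.\tag{2}$$
The nonnegative functions $g_s$ may depend on $X$ and are otherwise arbitrary. A mechanism is **sequential** if it repeatedly reads a new entry or stops, as a function of $X$, the entries already read, and an independent seed. Sequential mechanisms are MAR.

An estimator sees $(X,S,Y_S)$ and returns unit vectors $(\hat u,\hat v)$, with overlaps $R_x^2=(\hat u^\top u_0)^2$ and $R_y^2=(\hat v^\top v_0)^2$. The sample, feature and overall retention rates are
$$\rho_i^{\rm row}=\frac1{D_y}\sum_kS_{ik},\qquad \rho_k^{\rm col}=\frac1{D_x}\sum_i\Pi_{ii}S_{ik},\qquad \rho(S)=\frac1{D_y}\sum_k\rho_k^{\rm col}.$$
When the leverages $\Pi_{ii}$ are equal, these are plain fractions of retained entries. Define
$$\rho_{\rm eff}(S)=\frac{\|(\Pi\odot\Pi)^{1/2}S\|}{\sqrt{D_xD_y}},\qquad \theta_{\rm crit}(S)=\frac1{(\alpha_x\alpha_y)^{1/4}\sqrt{\rho_{\rm eff}(S)}}.\tag{3}$$
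Then
$$\rho(S)\le\rho_{\rm eff}(S)\le\big(\max_i\rho_i^{\rm row}\,\max_k\rho_k^{\rm col}\big)^{1/2}.\tag{4}$$
Both inequalities use $(\Pi\odot\Pi)\mathbf 1=\operatorname{diag}\Pi$. For the first, test the matrix in (3) on $(\Pi\odot\Pi)^{1/2}\mathbf 1$ and $\mathbf 1$. For the second, bound the row sums of $S^\top(\Pi\odot\Pi)S$.

### 3.2. Reduction to a Self-Consistent Decomposition

**Gaussian directions.** Write $u_0=u/|u|$ and $v_0=v/|v|$, with $w=(u,v)\sim\mathcal N(0,I_d)$ and $d=D_x+D_y$. Put
$$n=N+D_y,\qquad \gamma=\frac{\theta^2N}{D_xD_y},\qquad V=\frac X{\sqrt N}\oplus I_{D_y},\qquad \tilde w=Vw.$$
The matrix $V$ is an isometry. The coordinates of $\tilde w\in\mathbb R^n$ are indexed by samples $i$ and features $k$.

We replace the mean in (1) by $\mu_{ik}(w)=\sqrt\gamma\,\tilde w_i\tilde w_k$. The two means differ by $O_{\mathbb P}(1)$ in Frobenius norm, so the two laws of $(w,Y,S)$ are mutually contiguous. Statements that hold with probability tending to one (w.h.p.) therefore transfer between them.

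**The mask operator.** For an $N\times D_y$ matrix $T$, let $[T]=\left(\begin{smallmatrix}0&T\\T^\top&0\end{smallmatrix}\right)$. Set
$$A=\gamma[S],\qquad \mathbf Y=\sqrt\gamma\,V^\top[S\odot Y]V,\qquad \mathbf Z=\sqrt\gamma\,V^\top[S\odot Z]V.$$
For a $d\times d$ matrix $P$ and a vector $b\in\mathbb R^n$, define
$$\mathrm d(P)=\operatorname{diag}(VPV^\top),\qquad B(b)=V^\top\operatorname{diag}(b)V,\qquad \mathcal SP=B(A\,\mathrm d(P)).$$
Let $\mathcal B=\{B(b):\|b\|_\infty\le1\}$. Its elements are block diagonal contractions.

The map $\mathcal S$ preserves positivity and is self-adjoint for the trace inner product. Since $\mathrm d(B(b))=((\Pi\odot\Pi)\oplus I)b$, its norm on Frobenius space is
$$\lambda=(\theta/\theta_{\rm crit}(S))^2.$$
Writing $\|\cdot\|_*$ for the nuclear norm, we also have
$$\|\mathcal SP\|\le\|A\,\mathrm d(P)\|_\infty\le\gamma\|P\|_*,\qquad \gamma\le C/N,\qquad \|A\|_F\le C.\tag{5}$$
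Constants $C,c$ may depend on $\theta$, the aspect ratios and the fixed parameters of Theorem 3.2. They never depend on the small parameters $\varepsilon,\beta$ used below.

**The posterior.** Let $W=ww^\top$. The factor $g_S$ cancels in Bayes' rule, so the posterior density is proportional to
$$\exp\Big(-\tfrac12|w|^2+\tfrac12w^\top\mathbf Yw-\tfrac14\langle W,\mathcal SW\rangle\Big).\tag{6}$$
Given $w$, the pair $(S,Z_S)$ is a standard Gaussian matrix under a MAR mask, so the lemmas of Appendix A apply to $\mathbf Z$. Moreover,
$$\mathbf Y-\mathbf Z=V^\top\operatorname{diag}(\tilde w)\,A\,\operatorname{diag}(\tilde w)V.\tag{7}$$
Hence, w.h.p.,
$$|u|^2=D_x+o(N),\quad |v|^2=D_y+o(N),\quad \|\tilde w\|_4^4\le CN,\quad \|\mathbf Y\|\le C,\quad \|\mathbf Y-\mathbf Z\|_F\le C.$$
We work on this event and put
$$F=I+\mathcal SW,\qquad H=F-\mathbf Y.$$

A *list* is a collection of $e^{o(N)}$ objects computed from the data and possibly an independent seed. The next lemma splits $w$ into a near-null vector $z$ of $H$ and an unpredictable remainder.

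**Lemma 3.1 (Decomposition).** *Fix $\varepsilon>0$, a list of vectors $b\in[-1,1]^n$, and a list of unit vectors $m\in\mathbb R^d$. W.h.p. there is $z\in\mathbb R^d$ with $|z|\le|w|$ such that, with*
$$Q=zz^\top,\qquad M=(I+\mathcal SQ)^{-1},$$
*the following hold for all listed $b$ and $m$:*

1. $|\langle B(b),W-M-Q\rangle|\le\varepsilon N$ *and* $|(w-z)^\top B(b)z|\le\varepsilon N$;
2. $|m^\top(w-z)|\le\varepsilon\sqrt N$;
3. $|Hz|\le\varepsilon\sqrt N$;
4. $\lambda\le1+\varepsilon+C\|M-I\|_F/\sqrt N$.

We always list the indicators of the two coordinate blocks and the rows of $A/\gamma$. Item 1 then gives
$$\|A\,\mathrm d(W-M-Q)\|_\infty\le C\varepsilon.\tag{8}$$

*Proof.* It suffices to prove the lemma with $C\varepsilon$ in place of $\varepsilon$, for small $\varepsilon$.

*Integration by parts.* Put $\xi=Hw$ and write $F=F_u\oplus F_v$. The block $F_u$ depends only on $v$ and $S$. By (6), given the data and $v$,
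$$\xi_u=F_uu-\mathbf Y_{uv}v\sim\mathcal N(0,F_u).$$
Let $T$ be a bounded matrix computed from the data. The terms of $w^\top T\xi$ that contain $\xi_u$ form a quadratic polynomial in $\xi_u$, with conditional mean $\operatorname{tr}T_{uu}$. When $|v|^2\le CN$ and $\|\mathbf Y\|\le C$, its quadratic coefficient has bounded norm and its linear coefficient has norm $O(\sqrt N)$.

By the Hanson–Wright inequality, a deviation of $tN$ with $t\le1$ has probability at most $Ce^{-ct^2N}$, with constants depending on the bound for $T$. The same holds for $\xi_v$. Linear forms in either block are Gaussian. A union bound gives, w.h.p. and simultaneously over any lists of bounded $T$ and $m$,
$$w^\top T\xi=\operatorname{tr}T+o(N),\qquad m^\top\xi=o(\sqrt N).\tag{9}$$

We need $T$ to depend on $H$. Any $Aa$ with $\|a\|_1\le CN$ is a convex combination of signed columns of $CN\cdot A$, whose entries are bounded. Sampling $\lceil\log^2N\rceil$ of them approximates $Aa$ within $o(1)$ in the sup norm, by Hoeffding's inequality. These averages form a list $\mathcal N$.

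In particular, $H$ is within $o(1)$ in norm of $I+B(b')-\mathbf Y$ for some $b'\in\mathcal N$. So (9) remains true when $T$ or $m$ contains factors $\operatorname{Re}G$ and $\operatorname{Im}G$, where $G=(H-i\eta)^{-1}$ and $\eta>0$ is fixed.

*Choice of scale.* Let $\eta_j=\varepsilon2^{-j}$ for $1\le j\le\lceil1/\varepsilon\rceil$. By (9),
$$\operatorname{tr}\operatorname{Im}G=w^\top\eta H(H^2+\eta^2)^{-1}w+o(N)$$
at each of these scales. Since $\sum_j\eta_j|x|/(x^2+\eta_j^2)\le4$ for all $x$, some $\eta=\eta_j$ satisfies
$$\operatorname{tr}\operatorname{Im}G\le C\varepsilon N.\tag{10}$$
For this $\eta$, define $z=\eta(\operatorname{Im}G)w$. Then $w-z=(\operatorname{Re}G)\xi$, so item 2 follows from (9). Item 3 follows from $|Hz|\le\eta|w|$.

For a listed $B=B(b)$, (9) gives
$$w^\top B(w-z)=\operatorname{tr}(B\operatorname{Re}G)+o(N),$$
$$z^\top B(w-z)=\operatorname{tr}\big(\operatorname{Im}G\cdot\eta B\operatorname{Re}G\big)+o(N).$$
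The second expression is $O(\varepsilon N)$ by (10), since $\|\eta B\operatorname{Re}G\|\le1$. This proves the second half of item 1. Adding the two expressions gives
$$\langle B,W-Q\rangle=\operatorname{tr}(B\operatorname{Re}G)+O(\varepsilon N).\tag{11}$$

*The Dyson equation.* Let $M_\eta=\mathsf E(F-i\eta-\mathbf Z_{\rm fr})^{-1}$ be the free counterpart of $G$, defined in Appendix A.1. Lemma A.1 and $\|\mathbf Y-\mathbf Z\|_F\le C$ give $\operatorname{tr}BG=\operatorname{tr}BM_\eta+o(N)$, uniformly over $B\in\mathcal B$. By (10) and (11),
$$\langle B,W-Q-M_\eta\rangle=O(\varepsilon N)$$
for listed $B$. In particular, $\|\mathcal S(W-Q-M_\eta)\|=O(\varepsilon)$. The Dyson equation (16) now yields
$$M_\eta^{-1}=I-i\eta+\mathcal S(W-M_\eta)=M^{-1}+O(\varepsilon).$$
As $M^{-1}\succeq I$, we get $\|M_\eta-M\|=O(\varepsilon)$. This completes item 1.

*Stability.* Define the positive map $\mathcal T(P)=M_\eta(\mathcal SP)M_\eta^*$. The imaginary part of the Dyson equation reads
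$$\operatorname{Im}M_\eta=\eta M_\eta M_\eta^*+\mathcal T(\operatorname{Im}M_\eta).$$
Since $\operatorname{Im}M_\eta\succ0$, the spectral radius of $\mathcal T$ is at most one. By (5), on Frobenius space,
$$\|\mathcal T-\mathcal S\|\le r:=C\|M_\eta-I\|_F/\sqrt N.$$
Along the segment from the self-adjoint map $\mathcal S$ to $\mathcal T$, the eigenvalues move continuously and stay within $r$ of the spectrum of $\mathcal S$. One of them travels from modulus $\lambda$ into the closed unit disc. Because $\|A\|_F\le C$, at most $C^2$ eigenvalues of $\mathcal S$ lie outside that disc. Hence $\lambda\le1+2(C^2+1)r$, which proves item 4. ∎

### 3.3. Main Result: Phase Transition under MAR

**Theorem 3.2.** *Consider model (1) with any whitened designs and any MAR mechanisms. Fix $\delta\in(0,1)$.*

**(a) Recovery.** *There are constants $K,c>0$ and a polynomial-time procedure, all independent of the mechanism, such that the procedure returns $K$ pairs $(\hat u,\hat v)$ and*
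$$\mathbb P\big(\theta\ge(1+\delta)\theta_{\rm crit}(S),\ \text{and no pair has }\min(R_x^2,R_y^2)\ge c\big)\to0.$$

**(b) Recovery curves.** *Fix $\rho_r,\rho_c\in(0,1]$, and put $\tau_x=\alpha_x\rho_c\theta^2$ and $\tau_y=\alpha_y\rho_r\theta^2$. For every estimator, w.h.p., if all $\rho_i^{\rm row}\le\rho_r$ and all $\rho_k^{\rm col}\le\rho_c$, then*
$$R_x^2\le\frac{(\tau_x\tau_y-1)_+}{\tau_y(\tau_x+1)}+\delta,\qquad R_y^2\le\frac{(\tau_x\tau_y-1)_+}{\tau_x(\tau_y+1)}+\delta.\tag{12}$$

**(c) Sharpness for sequential mechanisms.** *If the mechanisms are sequential, every estimator satisfies*
$$(R_x^2+R_y^2)\,\mathbf 1\{\theta\le(1-\delta)\theta_{\rm crit}(S)\}\to0\quad\text{in probability}.$$

We say that recovery is possible if some estimator has expected overlaps bounded away from zero. Picking one of the $K$ pairs in (a) at random achieves this whenever $\theta\ge(1+\delta)\theta_{\rm crit}(S)$ w.h.p.

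### 3.4. Proof of the Main Result

We prove (b), then (a), then (c). Throughout, $z$, $Q$ and $M$ come from Lemma 3.1, and all statements hold w.h.p.

**Closed-Form Overlap Bounds (b).** Put $q_x=|z_u|^2/D_x$ and $q_y=|z_v|^2/D_y$. Listing $(\hat u,0)$ and $(0,\hat v)$ in item 2 gives
$$R_x^2\le q_x+O(\varepsilon),\qquad R_y^2\le q_y+O(\varepsilon).$$
The bounds on the retention rates imply
$$\frac{\operatorname{tr}(\mathcal SQ)_{uu}}{D_x}=\gamma\sum_k\rho_k^{\rm col}\tilde z_k^2\le\tau_xq_y,\qquad \frac{\operatorname{tr}(\mathcal SQ)_{vv}}{D_y}=\gamma\sum_i\rho_i^{\rm row}\tilde z_i^2\le\tau_yq_x,$$
where $\tilde z=Vz$. Item 1 gives $q_x=1-\operatorname{tr}M_{uu}/D_x+O(\varepsilon)$, and likewise for $q_y$. By Jensen's inequality for $x\mapsto1/(1+x)$,
$$q_x\le\frac{\tau_xq_y}{1+\tau_xq_y}+O(\varepsilon),\qquad q_y\le\frac{\tau_yq_x}{1+\tau_yq_x}+O(\varepsilon).$$
Substituting one into the other gives
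$$q_x\big(1-\tau_x\tau_y+\tau_y(1+\tau_x)q_x\big)\le C\varepsilon.$$
This is the first bound in (12), with error $O(\sqrt\varepsilon)$. The second is symmetric.

**A Negative Direction (a).** For $P\succ0$, define the Bethe Hessian
$$\mathcal H(P)=P^{-1}+\mathcal SP-\mathbf Y.$$
We choose constants $c_0,s,\zeta,K_1,\varepsilon$ in that order. On the event $\lambda\ge1+\delta$, item 4 gives $\|M-I\|_F^2\ge c_0N$.

For $0<s\le1/2$, put $M_s=(M^{-1}-sI)^{-1}=M+sM^2+O(s^2)$. By (8), $H=\mathcal H(M)+O(\varepsilon)$. Item 3 therefore gives
$$z^\top\mathcal H(M_s)z=-s\big(|z|^2-\langle M^2,\mathcal SQ\rangle\big)+O((s^2+\varepsilon)N).$$
By item 1, $|z|^2=d-\operatorname{tr}M+O(\varepsilon N)$. Also $\mathcal SQ=M^{-1}-I$. The bracket thus equals $\|M-I\|_F^2+O(\varepsilon N)$. For small $s$ and $\varepsilon$,
$$z^\top\mathcal H(M_s)z\le-sc_0N/2.\tag{13}$$

**A Bounded Number of Candidate Matrices.** The matrix $M_s$ depends on the unknown signal only through $b=A\,\mathrm d(Q)\in[0,C]^n$. By (8), $b$ is within $C\varepsilon\sqrt N$ of
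$$\{Aa:|a|\le C\sqrt N\}\cap[-C,C]^n,$$
because $|\mathrm d(W-M)|\le C\sqrt N$. This set also contains $A\,\mathrm d(W)$.

By (5), $A$ has at most $C/\varepsilon^2$ singular values above $\varepsilon$. Take a grid in the span of the corresponding singular vectors, and clip its entries to $[0,C]$. This gives vectors $b_1,\dots,b_J$, with $J$ depending only on $\varepsilon$, such that each of $b$ and $A\,\mathrm d(W)$ is within $C\varepsilon\sqrt N$ of some $b_j$. Define
$$M_j=((1-s)I+B(b_j))^{-1}.$$

Choose $j$ with $|b-b_j|\le C\varepsilon\sqrt N$. Then
$$\mathcal H(M_j)-\mathcal H(M_s)=B(b_j-b)+\mathcal S(M_j-M_s).$$
The last term has norm $O(\varepsilon)$ by (5).

For the first term, let $e$ be the entrywise absolute value of $b_j-b$. Up to a constant factor and a sup-norm error of $o(1)$, it belongs to a list, since $b$ is approximated by $\mathcal N$. Item 1 and $M\succeq0$ give
$$\langle B(e),Q\rangle\le\langle B(e),W\rangle+O(\varepsilon N)\le|e|\,\|\tilde w\|_4^2+O(\varepsilon N)=O(\varepsilon N).$$
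Thus (13) implies
$$z^\top\mathcal H(M_j)z\le-sc_0N/3.\tag{14}$$

**Recovery from the Lowest Eigenvectors.** Choose $\zeta$ so that $3\zeta|w|^2\le sc_0N/6$. By Corollary A.3, each $\mathcal H(M_j)$ has at most $K_1$ eigenvalues below $-3\zeta$, where $K_1$ does not depend on $\varepsilon$.

Since $\|\mathcal H(M_j)\|\le C$, (14) forces one of its $K_1$ lowest unit eigenvectors $m$ to satisfy $|m^\top z|\ge c\sqrt N$. These eigenvectors form a list. For small $\varepsilon$, item 2 gives $|m^\top w|\ge c\sqrt N/2$. One of the two blocks of $m$, padded with zeros to a vector $m'$, then has $|m'^\top w|\ge c\sqrt N/4$.

To recover the other view, choose $l$ with $|A\,\mathrm d(W)-b_l|\le C\varepsilon\sqrt N$, and put $F_l=I+B(b_l)$. Hölder's inequality and the bound on $\|\tilde w\|_4$ give $|(F-F_l)w|\le C\sqrt{\varepsilon N}$. Using $Fw=\mathbf Yw+\xi$ and (9),
$$m'^\top w=(\mathbf YF_l^{-1}m')^\top w+O(\sqrt{\varepsilon N}).$$
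The vector $\mathbf YF_l^{-1}m'$ has bounded norm and is supported on the other block. Returning the normalized pairs formed from $m'$ and $\mathbf YF_l^{-1}m'$, over all choices of $j$, $m$, block and $l$, proves (a).

**Induction over Reading Periods (c).** The quantity $\lambda$ increases with the mask. We may therefore stop the mechanism before any read that would make $\lambda>1-\delta$. This changes nothing on the event in (c).

Fix a small $\beta$ and divide the reads into periods of $\lceil\beta ND_y\rceil$ steps. At the end of each period the current mask is MAR, and (6) is the posterior given the history and seed. We prove by induction over periods that
$$\langle B(b),W-I\rangle=o_{\mathbb P}(N)\tag{15}$$
for every bounded $b$ computed from the history so far. This holds before the first read.

For the induction step, apply Lemma 3.1 at the end of the next period. It suffices to show $|z|^2\le C\varepsilon N$. Then $M=I+O(\varepsilon)$, and item 1 gives (15). In the last period, item 2 gives (c).

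Write $\mathcal S=\mathcal S_0+\mathcal S'$ for the contributions of the old and new entries, and put
$$\Phi=(1-\mathcal S_0)^{-1}I.$$
The Neumann series gives $\Phi\succeq I$ and $\|\Phi\|_F\le\sqrt d/\delta$. Since $\Phi=I+\mathcal S_0\Phi$, (5) shows that $\Phi\in C\mathcal B$.

The matrix $\Phi$ is known before the period starts, so (15) applies to it. Item 1 and $I-M\preceq\mathcal SQ$ give
$$\langle\Phi,Q\rangle=\langle\Phi,I-M\rangle+O(\varepsilon N)\le\langle\mathcal S\Phi,Q\rangle+O(\varepsilon N).$$
Equivalently, $|z|^2\le\langle\mathcal S'\Phi,Q\rangle+O(\varepsilon N)$.

Now $\mathcal S'\Phi=B(b')$, where $0\le b'\le C$ and $\|b'\|_1\le C\beta N$. Let $R=\{j:b'_j>\sqrt\beta\}$ and $B_R=B(\mathbf 1_R)$. Then $|R|\le C\sqrt\beta N$, and for small $\beta$,
$$|z|^2\le C\langle B_R,Q\rangle+O(\varepsilon N).\tag{$*$}$$
Item 1 bounds $\langle B_R,Q\rangle$ by $|R|^{1/2}\|\tilde w\|_4^2+\varepsilon N$. Taking $\varepsilon\le\beta$, we obtain the preliminary bound $|z|^2\le C\beta^{1/4}N$.

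**Excluding Concentration on Few Coordinates.** Put
$$M_R=(I-B_R/2)^{-1},\qquad F_R=M_R^{-1}+\mathcal SM_R.$$
We have $\|M_R-I\|_*\le|R|$. With $\Phi_1=(1-\mathcal S)^{-1}I$, which also lies between $I$ and $CI$, (5) gives
$$\mathcal S(M_R\Phi_1M_R)\preceq\mathcal S\Phi_1+C\sqrt\beta\,I\preceq\Phi_1-I/2.$$
By fact (F4) of Appendix A.1, $F_R-\mathbf Z_{\rm fr}\succeq cI$ and $\mathsf E(F_R-\mathbf Z_{\rm fr})^{-1}=M_R$.

For small $\beta$, there are at most $\exp(\beta^{1/4}N)$ possible sets $R$. Lemma A.2, with $p=1$ and $\kappa=0$, gives
$$F_R-\mathbf Z\succeq-C\beta^{1/8}I.$$
We evaluate on $z$ the identity
$$H=(F_R-\mathbf Z)+\tfrac12B_R+\mathcal S(W-M_R)-(\mathbf Y-\mathbf Z).$$
By (5), (8) and the preliminary bound, $\|\mathcal S(W-M_R)\|\le C\beta^{1/4}$.

By (7), $z^\top(\mathbf Y-\mathbf Z)z=y^\top Ay$ with $y=\tilde w\odot\tilde z$. The second half of item 1 gives $\|A(y-\tilde z\odot\tilde z)\|_\infty\le C\varepsilon$. Hence
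$$y^\top Ay\le\gamma|z|^4+C\varepsilon N\le C\beta^{1/4}|z|^2+C\varepsilon N.$$
Item 3 now yields
$$\langle B_R,Q\rangle\le C\beta^{1/8}|z|^2+C\varepsilon N.$$
Insert this into $(*)$. For a sufficiently small fixed $\beta$, we get $|z|^2\le C\varepsilon N$. The number of periods is bounded, so the induction is complete. ∎

## 4. Results for Particular Mechanisms

Call a mechanism **balanced at rate** $\rho\in(0,1]$ if all $\rho_i^{\rm row}$ and $\rho_k^{\rm col}$ converge uniformly to $\rho$ in probability. By Hoeffding's inequality, MCAR is balanced for every whitened design. Let $\theta_\rho$ be the limit of $(\alpha_x\alpha_y)^{-1/4}\rho^{-1/2}$. Theorem 3.2 and (4) give the following.

**Corollary 4.1.**

1. *Under every MAR mechanism with $\rho(S)\ge\rho-o_{\mathbb P}(1)$, recovery is possible when $\theta>\theta_\rho$.*
2. *Under every MAR mechanism balanced at rate $\rho$, recovery is possible if and only if $\theta>\theta_\rho$. Every estimator obeys (12) with $\rho_r=\rho_c=\rho$.*

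**Random masking is extremal in two ways.** Among all MAR mechanisms with a given retention, MCAR has the highest threshold. Among balanced ones, it also has the best recovery curves when $\max_{ij}|X_{ij}|=O(\log N)$. Indeed, under MCAR and this condition, the overlaps of zero-filled PLS-SVD converge to the fractions in (12) with $\rho_r=\rho_c=\rho$ (Gjølbye et al., 2026b).

**Balance fixes the threshold but not the curves.** Take $X=\sqrt NI$ and retain two disjoint diagonal blocks, each with half the rows and columns. This mask is balanced at rate $1/2$. Flipping the signs of both directions on one block leaves the data unchanged. Thus $\mathbb ER_x^2\le1/2+o(1)$ for every $\theta$, while the MCAR curve tends to one as $\theta$ grows.

**Unequal retention can lower the threshold.** Retaining a fraction $\rho$ of the features in full gives $\rho_{\rm eff}=\sqrt\rho$. The overall retention rate alone therefore does not determine the boundary.

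**The simulated mechanisms.** Response masks that depend on $X$, as in the "correlated" experiment of Gjølbye et al. (2026a), satisfy (2) and are sequential. Their other three mechanisms depend on $u_0$ or on the value being deleted. Such rules do not satisfy (2), and our theorem does not cover them.

## 5. Conclusion

A MAR mechanism cannot raise the recovery threshold above its MCAR value, even when it adapts to the retained data. For balanced and for sequential mechanisms, the realized mask determines the threshold exactly.

Three limitations remain. Part (a) needs a complete design, although (b) and (c) also bound estimators that see only part of it. The recovery procedure uses the mask, and we do not claim that zero-filled PLS-SVD has the same guarantee. Finally, for mechanisms that are neither balanced nor sequential, (a) and (b) can leave a gap. We do not know whether such a mechanism can permit recovery below $\theta_{\rm crit}(S)$.

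## Impact Statement

The threshold can be computed from the design and the missingness pattern, which may help in planning multimodal studies. It relies on the MAR assumption and should not be used when missingness depends on unobserved values.

## References

- Arias-Castro, Candès & Davenport (2013). On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*.
- Baik, Ben Arous & Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*
- Bandeira, Boedihardjo & van Handel (2023). Matrix concentration inequalities and free probability. *Invent. Math.*
- Behne & Reeves (2022). Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. *AISTATS*.
- Benaych-Georges & Nadakuditi (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*
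- De & Kunisky (2025). Computational and statistical lower bounds for low-rank estimation under general inhomogeneous noise. arXiv:2510.08541.
- Gjølbye et al. (2026a). Missing-data-induced phase transitions in spectral PLS for multimodal learning. Preprint.
- Gjølbye et al. (2026b). Missing-data-induced phase transitions in spectral partial least squares. Revised version, arXiv:2601.21294.
- Guionnet, Ko, Krzakala & Zdeborová (2025). Low-rank matrix estimation with inhomogeneous noise. *Inf. Inference*.
- Helton, Rashidi Far & Speicher (2007). Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *IMRN*.
- Ipsen & Hansen (2019). Phase transition in PCA with missing data. *ICML*.
- Kosterlitz, Thouless & Jones (1976). Spherical model of a spin-glass. *Phys. Rev. Lett.*
- Lehner (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.*
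- Mergny, Ko & Krzakala (2024). Spectral phase transition and optimal PCA in block-structured spiked models. *ICML*.
- Miolane (2017). Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.
- Oliveira (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*.
- Pak, Ko & Krzakala (2023). Optimal algorithms for the inhomogeneous spiked Wigner model. *NeurIPS*.
- Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Robins & Gill (1997). Non-response models for the analysis of non-monotone ignorable missing data. *Stat. Med.*
- Rubin (1976). Inference and missing data. *Biometrika*.
- Saade, Krzakala & Zdeborová (2015). Matrix completion from fewer entries: spectral detectability and rank estimation. arXiv:1506.03498.
- Shlyakhtenko (1996). Random Gaussian band matrices and freeness with amalgamation. *IMRN*.
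- Simchowitz, El Alaoui & Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.
- Speicher (1998). Combinatorial theory of the free product with amalgamation and operator-valued free probability theory. *Mem. AMS*.

## A. Technical Details

In Lemmas A.1 and A.2, $Z$ is standard Gaussian and $S$ is drawn from any MAR mechanism applied to $Z$. All estimates are uniform over mechanisms.

### A.1. The Free Model

Let $a_j=V^\top e_j$. Let $l_{jj'}$ be creation operators on a full Fock space, indexed by ordered pairs. Define
$$\ell=\sum_{j,j'}A_{jj'}^{1/2}\,a_ja_{j'}^\top\otimes l_{jj'},\qquad \mathbf Z_{\rm fr}=\ell+\ell^*.$$
Let $\mathsf E$ be the vacuum expectation, with values in $d\times d$ matrices. Then $\ell^*P\ell=\mathcal SP$ and $\|\mathbf Z_{\rm fr}\|\le C$. We use four facts.

**(F1) Moments** (Speicher, 1998). The expectation of a word in $\mathbf Z_{\rm fr}$ and constant matrices is a sum over noncrossing pairings. Each pair applies $\mathcal S$ to the factor it encloses.

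If $\mathbf Z'_{\rm fr}$ is built from the complementary mask, with operator $\mathcal S'$, then $\mathbf Z_{\rm fr}+\mathbf Z'_{\rm fr}$ is the model of the full mask. Mixed moments pair only letters of the same type. Equivalently, one pairs only the primed letters, applies $\mathcal S'\circ\mathsf E$ inside each pair, and applies $\mathsf E$ to what remains.

**(F2) Dyson equation** (Helton et al., 2007). If $\operatorname{Im}F\prec0$ or $F-\mathbf Z_{\rm fr}\succeq\zeta I$ for some $\zeta>0$, then $M=\mathsf E(F-\mathbf Z_{\rm fr})^{-1}$ satisfies
$$M^{-1}=F-\mathcal SM.\tag{16}$$

**(F3) Determinant.** In the second case of (F2),
$$\operatorname{tr}\mathsf E\log(F-\mathbf Z_{\rm fr})=-\log\det M+\tfrac12\langle M,\mathcal SM\rangle.$$
To see this, replace $F$ by $F+xI$. By (16), both sides have derivative $\operatorname{tr}M$ in $x$. Their difference tends to zero as $x\to\infty$.

**(F4) Factorization.** For every $P\succ0$,
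$$P^{-1}+\mathcal SP-\mathbf Z_{\rm fr}=(1-P\ell)^*P^{-1}(1-P\ell)\succeq0.$$
Suppose also that $P\preceq2I$ and $\mathcal S(P\Phi P)\preceq\Phi-I/2$ for some $I\preceq\Phi\preceq CI$. Iterating this inequality gives $\|(P\ell)^k\|^2\le C(1-c)^k$. The displayed operator is then at least $c'I$. Since $\ell^*$ annihilates the vacuum, the expectation of its inverse is $P$.

### A.2. The Bulk Spectrum under MAR

**Lemma A.1.** *W.h.p. $\|\mathbf Z\|\le C$. For every fixed $C_0$ and continuous $f$,*
$$\sup_{F\in C_0\mathcal B,\ B\in\mathcal B}\big|\operatorname{tr}B\big(f(F-\mathbf Z)-\mathsf Ef(F-\mathbf Z_{\rm fr})\big)\big|=o_{\mathbb P}(N).$$

*Proof.* *Fixed masks.* First let the mask be deterministic, and consider a fixed-length word in $\mathbf Z$ and bounded deterministic matrices. On the convex set $\|\mathbf Z\|\le C$, whose complement has exponentially small probability, its trace is an $O(1)$-Lipschitz function of $Z$. On this set, the trace deviates from its mean by $\varepsilon N$ with probability at most $2e^{-c\varepsilon^2N^2}$.

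Gaussian integration by parts pairs the first letter $\mathbf Z$ with each other occurrence. A pairing that leaves subwords $P_1,P_2$ contributes the expectation of
$$\operatorname{tr}\big((\mathcal SP_1)P_2\big)+O\big(\gamma\|P_1\|_F\|P_2\|_F\big).$$
The error, which comes from the transposed pairings, has expectation $O(1)$. The entries of $A\,\mathrm d(P_1)$ are normalized traces, so concentration lets us replace $\mathcal SP_1$ by its mean. This is the recursion in (F1). By induction, the mean trace equals the free value up to $o(N)$.

The set $\mathcal B$ has operator-norm nets of size $e^{O(N)}$. The concentration bound thus makes this conclusion uniform over any letters taken from $\mathcal B$.

*Completion.* Now let the mask be MAR. Take an independent standard Gaussian $Z'$ and put
$$\mathbf Z'=\sqrt\gamma\,V^\top[(1-S)\odot Z']V.$$
Each of $S\odot Z\pm(1-S)\odot Z'$ is exactly standard Gaussian. Indeed, its density at $y$ is the Gaussian density multiplied by $\sum_sg_s(y_s)=1$. In particular, $\|\mathbf Z\|,\|\mathbf Z'\|\le C$ w.h.p.

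We show, by induction on the number $r$ of letters $\mathbf Z$, that every word in $\mathbf Z$ and $\mathcal B$ has its free trace up to $o_{\mathbb P}(N)$, uniformly over the letters from $\mathcal B$. The case $r=0$ is trivial.

Replace each $\mathbf Z$ in the word by $\mathbf Z+\mathbf Z'$. By the fixed-mask case for the full mask, the resulting trace matches that of the word in $\mathbf Z_{\rm fr}+\mathbf Z'_{\rm fr}$. Expand both into $2^r$ terms.

Consider a term containing a primed letter, and condition on $(S,Z_S)$. The fixed-mask case applies to $\mathbf Z'$, with $\mathbf Z$ as a constant matrix. It expresses the trace as a sum over noncrossing pairings of the primed letters, evaluated by nested applications of $\mathcal S'$.

Each application produces an element of $C\mathcal B$. Its coefficients have the form $\gamma\operatorname{tr}(BP)$, where $B\in\mathcal B$ and $P$ is a subword with fewer than $r$ letters $\mathbf Z$. By the induction hypothesis, replacing $P$ by its free expectation changes that element by $o_{\mathbb P}(1)$ in norm. The outermost trace is handled in the same way. By (F1), the term matches its free counterpart.

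The two sums match, and so do all terms containing a primed letter. The remaining term therefore matches too. This proves the lemma for polynomials, and uniform approximation proves it for continuous $f$. ∎

### A.3. Counting Outliers

**Lemma A.2.** *Fix $C_0,\zeta,x>0$, an integer $p\ge1$ and $\kappa\in[0,1/2]$, with $x/p+\kappa\le1$. Let $\mathcal M$ be a deterministic set of at most $e^{xN}$ positive definite matrices. W.h.p. the following holds for all $F\in C_0\mathcal B$ with $F-\mathbf Z_{\rm fr}\succeq\zeta I$.*

*If $M=\mathsf E(F-\mathbf Z_{\rm fr})^{-1}$ satisfies*
$$(1-\kappa)M^{-1}\preceq M_0^{-1}\preceq(1+\kappa)M^{-1}$$
*for some $M_0\in\mathcal M$, then the $p$th smallest eigenvalue of $F-\mathbf Z$ is at least $-C\sqrt{x/p+\kappa}$. The constant $C$ may depend on $C_0$, but not on $\zeta$, $x$, $p$ or $\kappa$.*

*Proof.* For vectors $w_1,\dots,w_p$, put $\mu=\sum_a\mu(w_a)$ and
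$$L=\exp\sum_{e\in S}\big(Z_e\mu_e-\mu_e^2/2\big).$$
By (2), $L$ is the likelihood ratio of the observed data when the mean is shifted by $\mu$. It therefore has expectation one. Let $\Xi(M_0)$ be its average over independent $w_a\sim\mathcal N(0,M_0)$. By Markov's inequality, w.h.p.,
$$\log\Xi(M_0)\le2xN\quad\text{for all }M_0\in\mathcal M.$$

Write $H_0=F-\mathbf Z$ and $\Gamma=f(H_0)$, where $f(t)=1/\max(t,\zeta)$. Lemma A.1 and (F2)–(F3) give, uniformly in $F$,
$$\|\mathcal S(\Gamma-M)\|=o(1),\qquad \operatorname{tr}(H_0\Gamma)=d+o(N),\qquad \operatorname{tr}(M^{-1}\Gamma)=d+o(N),$$
$$\log\det\Gamma=\log\det M-\tfrac12\langle M,\mathcal SM\rangle+o(N).$$

Fix $s\in(0,1]$. Let $h_1,\dots,h_p$ be orthogonal lowest eigenvectors of $H_0$, scaled so that $|h_a|^2=sN$. Put $\nu=\bigotimes_a\mathcal N(h_a,\Gamma)$ and $\Sigma_a=\Gamma+h_ah_a^\top$. The Gibbs variational inequality gives
$$\log\Xi(M_0)\ge\mathbb E_\nu\log L-\mathrm{KL}\big(\nu\,\|\,\mathcal N(0,M_0)^{\otimes p}\big).$$
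We bound the contributions in turn.

*Linear term.* It equals $\tfrac12\sum_a\langle\mathbf Z,\Sigma_a\rangle$.

*Quadratic terms within one copy.* Wick's formula gives
$$\begin{aligned}\mathbb E_\nu\sum_{e\in S}\mu_e(w_a)^2&\le\tfrac12\langle\Sigma_a,\mathcal S\Sigma_a\rangle+2\gamma\|\Sigma_a\|_F^2\\&\le\tfrac12\langle M,\mathcal SM\rangle+h_a^\top(\mathcal SM)h_a+Cs^2N+o(N).\end{aligned}$$

*Quadratic terms between copies.* By independence and orthogonality of the $h_a$, their sum is at most
$$\gamma\Big\|\sum_a\Sigma_a\Big\|_F^2\le Cps^2N+o(N).$$

*Relative entropy.* Since $M^{-1}\preceq F\preceq C_0I$, the contribution of copy $a$ is at most
$$\tfrac12\big(\langle M^{-1},\Sigma_a\rangle-d\big)+\tfrac14\langle M,\mathcal SM\rangle+C\kappa N+o(N).$$

Substitute $H_0=M^{-1}+\mathcal SM-\mathbf Z$. All terms involving only $\Gamma$ and $M$ cancel up to $o(N)$, leaving
$$2xN\ge-\tfrac12\sum_ah_a^\top H_0h_a-Cp(s^2+\kappa)N-o(N).$$
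Each $h_a^\top H_0h_a$ is at most $sN$ times the $p$th smallest eigenvalue. Taking $s=\sqrt{x/p+\kappa}$ proves the claim. ∎

**Corollary A.3.** *In model (1), fix $C_0$ and $\zeta\in(0,1)$. There is $K_1$ such that, w.h.p., for every $P$ with $P^{-1}\in C_0\mathcal B$ and $0\prec P\preceq2I$, the matrix $\mathcal H(P)$ has at most $K_1$ eigenvalues below $-3\zeta$.*

*Proof.* Put $F=P^{-1}+\mathcal SP+\zeta I$. By (F4), $F-\mathbf Z_{\rm fr}\succeq\zeta I$. The corresponding $M$ has $M^{-1}\succeq\zeta I$. By (16), $M^{-1}\in C_\zeta\mathcal B$ for a constant $C_\zeta$.

Take the positive definite points of a $\kappa\zeta$-net of $C_\zeta\mathcal B$, and let $\mathcal M$ consist of their inverses. Its size is at most $e^{xN}$, with $x$ depending on $\kappa$ and $\zeta$. Choose $\kappa$ small and then $p$ large. Lemma A.2 shows that $F-\mathbf Z$ has fewer than $p$ eigenvalues below $-\zeta$.

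Since $\|\mathbf Y-\mathbf Z\|_F\le C$, this difference has at most $C^2/\zeta^2$ singular values above $\zeta$. Weyl's inequalities, applied to $\mathcal H(P)=F-\zeta I-\mathbf Y$, complete the proof. ∎
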